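# The Optimal Rate of Distributed Asynchronous Constrained Optimization over Noisy Links

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast a network of agents can agree and optimize when each agent has a private constraint set and sees only noisy copies of its neighbors' decisions at random times. Srivastava and Nedić proved almost sure convergence in this model. We show that, up to a logarithmic factor, the best dimension-free mean-square rate after $k$ ticks is $k^{-2/3}$. The exponent is the same for constrained consensus, convex optimization and strongly convex optimization. It is attained by an algorithm that runs on local clocks, keeps every decision in its local set, and needs only two moments of the noise. The lower bound is information-theoretic. It holds on every connected network, with Gaussian link noise, exact gradients, and unlimited memory and computation. Link noise and private constraints together therefore rule out the $1/k$ rate of strongly convex stochastic optimization. We also prove that algorithms which commute with translations, including the two-time-scale method with any step sizes, cannot improve on $k^{-1/2}$ for strongly convex problems.

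## I. INTRODUCTION

In many networked systems an agent learns about its neighbors only by observing what they do. A vehicle senses positions, and a sensor overhears current estimates. Two basic tasks in such systems are to agree on a point that meets everybody's constraints and to minimize a sum of local costs over those points. Private constraints were treated in [2], and noisy links in [3]. Srivastava and Nedić [1] combined the two with random communication, local clocks and subgradient errors. They showed that two diminishing step sizes, one for each source of noise, give almost sure convergence.

The rates later proved for methods of this type are slow. For nonsmooth strongly convex costs with a common constraint set and dithered quantization, the mean-square rate in [4] is $k^{-1/3}$. For smooth strongly convex costs without constraints, the rate in [5] is $k^{-1/2}$. Other methods transmit further signals, such as multipliers [6] or rescaled differences [7]. Private constraints are allowed in [6], but its rate analysis concerns the unconstrained problem. With noiseless synchronous links, on the other hand, private constraints are compatible with the centralized sample complexity [8]. This leaves open whether the slowdown comes from the algorithms or from the links.

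In this paper we answer the question for the model of [1], in which decisions are the only messages. We give an asynchronous algorithm whose mean-square error at every tick $k$ is $O((\ln^2k/k)^{2/3})$, with a constant that does not depend on the dimension (Theorems 1 and 3). We then show that, for every algorithm, the mean-square error averaged over the first $T$ ticks can be as large as $c(\mu^2/T)^{2/3}$, where $\mu^2$ is the noise power (Theorems 2 and 4). The dimension of the hard instances is polynomial in $T$. Finally, we show that no tuning of the method of [1] reaches this rate for strongly convex problems (Theorem 5).

The exponent has a simple explanation. Information crosses a link only while its two ends disagree, and conveying one vector costs about $\mu^2$ in accumulated squared disagreement. With private constraints, $N$ exchanges of vectors leave a squared error of order $1/N^2$. The total error over $T$ ticks is thus about $\mu^2N+T/N^2$, which is smallest when $N^3$ is of order $T/\mu^2$. The main difficulty is to prove that no encoding of the constraint sets does better.

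The algorithm is assembled from known ideas. Its internal iteration is a primal-dual method [9] with local stochastic steps between communications, as in [8]. Signalling through quantized actions goes back to Witsenhausen [10] and to Mitter and Sahai [11]. We use it in the form of quantization index modulation [12], with a majority vote over averages as in [13].

The $1/N^2$ barrier is known for noiseless methods whose iterates obey span conditions [14], [15]. Such conditions exclude the signalling that our own algorithm uses. The unrestricted bounds of [16], [17] count the bits in one solution vector, and those of [18] concern exact solutions or multiplicative error. We need a bound that grows with the number of exchanges. Its proof borrows the clean-up messages of [19] and an inequality for triangular matrices due to Gil' [20].

Section II contains the model, the algorithm and the assumptions. Section III collects the tools. Section IV treats constrained consensus and Section V treats optimization. Section VI concludes, and the Appendix proves the main lemma behind the lower bounds.

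**Notation and Terminology.** We write $x'$ for the transpose, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_X$ for the projection on $X$. Bold letters stack the $m$ local vectors. For a graph with Laplacian $L$, we put $\mathbf L=L\otimes I_n$ and
$$\|\mathbf x\|_L^2=\mathbf x'\mathbf L\mathbf x=\sum_E\|x_i-x_j\|^2,$$
counting each edge once. Recall that $0\preceq L\preceq mI_m$. Mutual information is denoted by $\mathsf I$ and is measured in nats. The letter $K$ denotes a constant that may change between lines. It depends only on the parameters $m,p,B,\delta,C,\nu,\sigma$ below, and never on $n$, $\mu$ or time.

## II. NETWORK MODEL, OUTLINE OF THE ALGORITHM AND ASSUMPTIONS

There are $m\ge2$ agents on a graph with link set $E$. Agent $i$ has neighbors $\mathcal N_i$, a private set $X_i\subset\mathbb R^n$ and a decision $x_{i,k}\in X_i$. We write $X=\bigcap_iX_i$ and $\tilde X=X_1\times\dots\times X_m$.

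At tick $k\ge1$ a random set $\mathcal E(k)\subset E$ of directed links is active. If $(i,j)\in\mathcal E(k)$, agent $i$ receives
$$x_{j,k-1}+\xi_{ij,k}$$
and knows that it came from $j$. Nothing else is transmitted. An agent that receives something *updates*: it may compute, request one noisy subgradient, and change its decision. Let $\Gamma_{i,k}$ count the updates of agent $i$ up to tick $k$.

An *algorithm* is any family of measurable, possibly randomized, rules that map each agent's own data and past observations to its decision.

### A. Constrained consensus

The agents want to agree while staying in their own sets. The error at tick $k$ is $\|\mathbf x_k\|_L^2$.

Our algorithm runs in epochs $s=1,2,\dots$, and epoch $s$ has $N=2^s$ rounds. Within an epoch, agent $i$ computes internal iterates $z_{i,0},\dots,z_{i,N}\in X_i$, which are distinct from its decisions. The starting point and the output of the epoch are
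$$z_{i,0}=\bar z_{i,s-1},\qquad \bar z_{i,s}=\frac1N\sum_{t=1}^Nz_{i,t},$$
where $\bar z_{i,-1}=\bar z_{i,0}=x_{i,0}$. For a parameter $\beta>0$, let
$$\mathbf g_t=\frac\beta m\,\mathbf L\Big(\mathbf z_{t-1}+\sum_{l=1}^{t-1}\mathbf z_l\Big).\tag{1}$$
Agent $i$ evaluates its block of (1) with estimates $\hat z_{ij,l}$ in place of its neighbors' iterates $z_{j,l}$. Section II-D explains how it obtains them. We call the result $\hat g_{i,t}$ and put
$$\psi_{i,t}(x)=\hat g_{i,t}'x+\frac\beta2\|x-z_{i,t-1}\|^2 .$$
For consensus we take $\beta=1$ and let $z_{i,t}=P_{X_i}[z_{i,t-1}-\hat g_{i,t}]$, the minimizer of $\psi_{i,t}$ over $X_i$.

### B. Distributed optimization

Agent $i$ now also has a private convex function $f_i$, and the task is to minimize $\sum_if_i$ over $X$. Let $f^*$ be the optimal value, $x^*$ a minimizer, $\mathbf z^*=\mathbf 1_m\otimes x^*$ and $F(\mathbf x)=\sum_if_i(x_i)$. In the convex case the error is
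$$(F(\mathbf x_k)-f^*)^2+\|\mathbf x_k\|_L^2 .$$
In the strongly convex case it is $\|\mathbf x_k-\mathbf z^*\|^2$. For consensus we use the same notation with $f_i=0$ and any $x^*\in X$.

We take $\beta=1$ in the convex case, and $\beta=\sigma N/8$ when the $f_i$ are $\sigma$-strongly convex. In round $t$, agent $i$ starts from the minimizer $y_0$ of $\psi_{i,t}$ over $X_i$. It then takes $M=N^2$ steps
$$y_l=\arg\min_{y\in X_i}\Big\{\tilde d_l'y+\psi_{i,t}(y)+\frac{\beta l}4\|y-y_{l-1}\|^2\Big\},\tag{2}$$
where $\tilde d_l=d_l+\epsilon_l$ and $d_l\in\partial f_i(y_{l-1})$. Each step is one projection. The iterate $z_{i,t}$ is the average of $y_1,\dots,y_M$ with weights proportional to $l+1$.

### C. Assumptions and implications

Let $\mathcal F_k$ denote the history up to tick $k$.

**Assumption 1 (network):**

a) The graph is bidirectional and connected.

b) The sets $\mathcal E(k)$ are identically distributed, $\mathcal E(k)$ is independent of $\mathcal F_{k-1}$, and each link is active with probability at least $p>0$.

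c) Agent $i$ knows its probability $p_i$ of updating at a tick.

Parts a) and b) cover the gossip and broadcast protocols. Part c) is not needed in [1], but under both protocols $p_i$ is determined by $m$ and by data of the neighborhood of $i$ [1, Sections II-D and II-E].

**Assumption 2 (sets and functions):**

a) Each $X_i$ is closed, convex and contained in the ball of radius $B$ about the origin. It contains a ball of radius $\delta$ whose center $c_i$ is known to agent $i$. The set $X$ is nonempty.

b) The set $X$ contains a ball of radius $\delta$, which need not be known.

c) Each $f_i:\mathbb R^n\to\mathbb R$ is convex, and its subgradients at points of $X_i$ have norm at most $C$.

d) Each $f_i$ is $\sigma$-strongly convex on $X_i$, with $\sigma>0$.

**Assumption 3 (noise):** Given $\mathcal F_{k-1}$ and $\mathcal E(k)$, each $\xi_{ij,k}$ has mean zero and second moment at most $\mu^2$, where $\mu>0$. Given everything that precedes its request, each subgradient error has mean zero and second moment at most $\nu^2$.

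The algorithm uses the values of $m,p,B,\delta,\mu$ and, when applicable, $\sigma$. The lower bounds hold already for the following noise.

**Assumption 4 (Gaussian links):**

a) The $\xi_{ij,k}$ are i.i.d. centered Gaussian vectors with covariance $(\mu^2/n)I_n$, independent of the graph sequence and of the agents' coins. Subgradients are exact.

b) For the horizon $T$, the ratio $T/\mu^2$ exceeds a threshold that depends only on $m$. With $N=\lceil(T/\mu^2)^{1/3}\rceil$, the dimension is $n=2d+1$ for an even $d\ge(2TN^4)^9$.

In Theorems 2 and 4 the agents may know their own data in full, know $k$ and the entire graph sequence, share coins, choose their initial points and move at every tick.

### D. Signalling protocol

**Lemma 1:** There are closed sets $\Lambda_\alpha\subset\mathbb R^n$, $\alpha\in\{0,1\}^n$, such that each of them meets every closed ball of radius $1$, and any two of them are more than $1/12$ apart.

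*Proof:* At most $2^n16^{n/2}=8^n$ words of $\{0,\dots,15\}^n$ differ from a given word in at most $n/2$ places. A greedy choice therefore gives $2^n$ words $a_\alpha$, any two of which differ in more than $n/2$ places. Let $\Lambda_\alpha=(a_\alpha+16\mathbb Z^n)/(8\sqrt n)$. Rounding a point to $\Lambda_\alpha$ moves each coordinate by at most $1/\sqrt n$. Distinct sets are at least $1/(8\sqrt2)>1/12$ apart. ∎

*Schedule.* Each round of epoch $s$ consists of $4s+2$ signalling slots followed by one computing slot. All these slots have length
$$D_s=D_0\,s\,4^s,\qquad D_0=8\big\lceil10^5(1+\mu^2/\delta^2)/p\big\rceil .$$
The slots are consecutive half-open intervals starting at time $0$. Epoch $s$ ends at a time $T_s$ with
$$8^s\le T_s\le8D_0s^28^s.\tag{3}$$
Agent $i$ does not know $k$. It follows the schedule according to its local time $\tau_{i,k}=\Gamma_{i,k}/p_i$. It has at least $p_iD_s-1\ge N^2$ updates in each computing slot, and uses them to compute $z_{i,t}$.

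*Sending.* Fix a $16^{-s}B$-net of the ball of radius $B$ with at most $(3\cdot16^s)^n$ points, and label its points by strings of $(4s+2)n$ bits. In round $t$, agent $i$ rounds $z_{i,t-1}$ to the net and cuts the label into $n$-bit words, one per signalling slot. Its *anchor* for this round is
$$b_i=(1-t/N)\,\bar z_{i,s-2}+(t/N)\,\bar z_{i,s-1}.$$
Let $\rho=\delta2^{-s}$. By convexity, the ball of radius $\rho$ about $(1-2^{-s})b_i+2^{-s}c_i$ lies in $X_i$. To send the word $\alpha$, the agent holds its decision at a fixed point of $\rho\Lambda_\alpha$ in this ball for the whole slot. It does not move during the computing slot. Its decision is therefore in $X_i$ and within $3B2^{-s}$ of its anchor.

*Reading.* Let $n_s=\lceil16(24\mu/\rho)^2\rceil$. In each signalling slot, agent $i$ waits until its local time has passed the first quarter of the slot. It then collects the next $10s$ groups of $n_s$ values from each neighbor $j$. It decodes each group mean to the nearest set $\rho\Lambda_\alpha$ and takes a majority vote. The decoded label gives the net point $\hat z_{ij,t-1}$. If the slot ends too early, or the vote or label is invalid, the agent uses an arbitrary net point.

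## III. PRELIMINARY RESULTS

The first three lemmas concern our algorithm under Assumptions 1, 2-a and 3, with convex $f_i$.

**Lemma 2:** Let $\mathcal A_s$ be the event that $|\tau_{i,k}-k|\le D_s/8$ for all $i$ and all $k\le T_s$. Then $\mathbb P(\mathcal A_s^c)\le K2^{-10s}$. Moreover, in epoch $s$,
$$\mathbb E\|\hat z_{ij,t}-z_{j,t}\|^2\le KN^{-8}\qquad\text{for }0\le t<N.$$

*Proof:* By Hoeffding's maximal inequality and (3),
$$\mathbb P(\mathcal A_s^c)\le2m\exp\big(-p^2D_s^2/(32T_s)\big)\le2m\exp(-p2^s)\le K2^{-10s}.$$

For the second claim we may assume $s\ge2$. Consider a signalling slot $[a,a+D_s)$, and let $k_0$ be the first tick with $\tau_{i,k_0}\ge a+D_s/4$. On $\mathcal A_s$ we have $a+D_s/8\le k_0\le a+3D_s/8$. All local times then lie in the slot during the ticks $k_0,\dots,k_0+D_s/4$. By the Chernoff bound, except with probability $\exp(-pD_s/32)$, link $(i,j)$ is active at least $pD_s/8\ge10sn_s$ times in the $D_s/4$ ticks after $k_0$.

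The noise vectors at the successive activations after $k_0$ are martingale differences. Given the past, the average noise in a group thus has second moment at most $\mu^2/n_s$, and its norm exceeds $\rho/24$ with probability at most $1/16$. This happens for at least half of the groups with probability at most $2^{10s}16^{-5s}=2^{-10s}$.

Outside these three events, Lemma 1 shows that the word is read correctly. Hence the mean-square error is at most $B^216^{-2s}+K(4s+2)2^{-10s}\le KN^{-8}$. ∎

The next lemma is the basic relation for one epoch. It holds whether or not the words were read correctly. Put $\Phi_t(\mathbf x)=F(\mathbf x)+\sum_i\psi_{i,t}(x_i)$.

**Lemma 3:** Suppose that, in epoch $s$, the random numbers $\eta_t$ satisfy
$$\Phi_t(\mathbf z_t)\le\Phi_t(\mathbf z^*)-\frac\beta2\|\mathbf z_t-\mathbf z^*\|^2+\eta_t,\qquad t=1,\dots,N.\tag{4}$$
Then, for every $\gamma\ge0$,
$$F(\bar{\mathbf z}_s)-f^*+\gamma\|\bar{\mathbf z}_s\|_L\le\frac{\beta\|\bar{\mathbf z}_{s-1}-\mathbf z^*\|^2}{2N}+\frac{m\gamma^2}{2\beta N}+\frac1N\sum_{t=1}^N\eta_t+\zeta_s,$$
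where $\zeta_s=\frac{2\sqrt mB}N\sum_t\|\hat{\mathbf g}_t-\mathbf g_t\|$ satisfies $\mathbb E\zeta_s^2\le K\beta^2N^{-6}$.

*Proof:* The bound on $\zeta_s$ follows from (1), Lemma 2 and Minkowski's inequality. Expanding (4) gives
$$F(\mathbf z_t)-f^*+\hat{\mathbf g}_t'(\mathbf z_t-\mathbf z^*)\le\beta(\mathbf z_{t-1}-\mathbf z_t)'(\mathbf z_t-\mathbf z^*)+\eta_t .$$
Let $\mathbf r_t=\sum_{l=1}^t\mathbf z_l$ and $\mathbf Q=\beta(I-\mathbf L/m)$, so that $0\preceq\mathbf Q\preceq\beta I$. Since $\mathbf g_t=\frac\beta m\mathbf L(\mathbf r_t+\mathbf z_{t-1}-\mathbf z_t)$ and $\mathbf L\mathbf z^*=0$, we get
$$F(\mathbf z_t)-f^*+\frac\beta m\mathbf r_t'\mathbf L\mathbf z_t\le(\mathbf z_{t-1}-\mathbf z_t)'\mathbf Q(\mathbf z_t-\mathbf z^*)+\eta_t+2\sqrt mB\|\hat{\mathbf g}_t-\mathbf g_t\| .$$
Writing $\|\mathbf x\|_Q^2=\mathbf x'\mathbf Q\mathbf x$, we have
$$2\mathbf r_t'\mathbf L\mathbf z_t\ge\|\mathbf r_t\|_L^2-\|\mathbf r_{t-1}\|_L^2,$$
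$$2(\mathbf z_{t-1}-\mathbf z_t)'\mathbf Q(\mathbf z_t-\mathbf z^*)\le\|\mathbf z_{t-1}-\mathbf z^*\|_Q^2-\|\mathbf z_t-\mathbf z^*\|_Q^2 .$$
We sum over $t$, divide by $N$, and use the convexity of $F$ and $\mathbf r_N=N\bar{\mathbf z}_s$. This yields
$$F(\bar{\mathbf z}_s)-f^*+\frac{\beta N}{2m}\|\bar{\mathbf z}_s\|_L^2\le\frac{\beta\|\mathbf z_0-\mathbf z^*\|^2}{2N}+\frac1N\sum_t\eta_t+\zeta_s .$$
The claim follows from $\gamma x\le\frac{\beta N}{2m}x^2+\frac{m\gamma^2}{2\beta N}$. ∎

We now pass from the epoch outputs to the decisions. For $k\ge2$ let
$$R_k=\Big(\frac{(1+\mu^2)\ln^2k}{k}\Big)^{2/3}.$$

**Lemma 4:** Let $J\ge0$ be convex and $K$-Lipschitz on $\tilde X$, with $\mathbb EJ(\bar{\mathbf z}_s)^2\le K4^{-s}$ for all $s$. Then $\mathbb EJ(\mathbf x_k)^2\le KR_k$ for all $k\ge2$, and $J(\mathbf x_k)\to0$ with probability one.

*Proof:* Let the time $k$ fall in epoch $s$ of the schedule, and let $\mathbf b$ stack the anchors of the round containing $k$. If $s\ge2$ and $\mathcal A_s$ holds, every local time $\tau_{i,k}$ lies in that round or an adjacent one. An agent's anchor in an adjacent round differs from $b_i$ by at most $2B2^{-s}$, also across the ends of the epoch. Hence $\|\mathbf x_k-\mathbf b\|\le K2^{-s}$, and this is trivially true for $s=1$. By convexity,
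$$J(\mathbf x_k)\le J(\bar{\mathbf z}_{s-2})+J(\bar{\mathbf z}_{s-1})+K2^{-s}+K\chi_{\mathcal A_s^c},$$
where $\chi$ denotes the indicator. The right side is the same for all $k$ in the epoch. Its second moment is at most $K4^{-s}$, which is summable, so it tends to zero with probability one. By (3), $s\le K\ln k$ and $4^{-s}\le(8D_0s^2/k)^{2/3}\le KR_k$. ∎

We turn to the tools for the lower bounds. For even $d$, let $\mathcal U$ be the unitary group of $\mathbb C^{d/2}$, viewed as a group of real orthogonal $d\times d$ matrices. Let $U$ and $V$ be independent and Haar distributed on $\mathcal U$. Fix a unit vector $v$ and an integer $N$, and put
$$\lambda=1-\frac1N,\qquad\varphi=(I-\lambda VU)^{-1}v=\sum_{j\ge0}\lambda^j(VU)^jv .$$
A *conversation* is a sequence $Y=(Y_1,\dots,Y_S)$ of random messages with the following property. Given $U$, $V$ and the earlier messages, the law of $Y_s$ does not depend on $V$ when $s$ is odd, and does not depend on $U$ when $s$ is even.

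The next lemma says that learning $\varphi$ takes as much information as sending order $N$ vectors. It is proved in the Appendix.

**Lemma 5:** There are absolute constants $c_0>0$ and $N_0$ such that the following hold for $N\ge N_0$, $S\ge1$ and even $d\ge(SN^4)^9$.

a) $\mathbb P(\|\varphi\|^2>N)\le N^{-8}$.

b) If a conversation of length $S$ satisfies $\mathsf I(U,V;Y)\le c_0Nd$, then $\mathbb E\|\varphi-g(Y)\|^2\ge2^{-12}N$ for every function $g$.

To apply it, we bound information by disagreement. We write points of $\mathbb R^{2d+1}$ as $x=(u,w,h)$, with $u,w\in\mathbb R^d$.

**Lemma 6:** Let Assumptions 1-a and 4 hold, and let $N^{-3/2}\le8a\le N^{-1/2}$. Suppose that the data of agent 1 are determined by $U$, the data of all other agents are determined by $V$, and all sets $X_i$ lie in the unit ball. Then, for every algorithm, there is a pair $(U,V)$ with $\|\varphi\|^2\le N$ for which
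$$\frac1T\sum_{k=0}^{T-1}\mathbb E\Big[\|\mathbf x_k\|_L^2+\frac{\|u_{1,k}-a\varphi\|^2}{a^2N^3}\Big]\ge c\Big(\frac{\mu^2}T\Big)^{2/3},\tag{5}$$
where $c>0$ is an absolute constant.

*Proof:* Draw $U$ and $V$ at random. The run is defined for every pair, since each rule uses only local data. Condition on the graph sequence, the coins, and the noise on the links not incident to agent 1. For $0\le k<T$ let
$$Y_{2k+1}=(x_{1,k}+\xi_{j1,k+1})_{j\in\mathcal N_1},\qquad Y_{2k+2}=(x_{j,k}+\xi_{1j,k+1})_{j\in\mathcal N_1},$$
whether or not these links are active. Then $x_{1,k}$ is a function of $(U,Y_{\le2k})$, and the other decisions are functions of $(V,Y_{\le2k})$. So $Y$ is a conversation of length $2T$.

The likelihood of $Y_{\le2k}$ is a function of $U$ times a function of $V$, so $U$ and $V$ are independent given $Y_{\le2k}$. With $\hat x_{i,k}=\mathbb E[x_{i,k}\mid Y_{\le2k}]$, it follows that
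$$\mathbb E\|x_{1,k}-\hat x_{1,k}\|^2+\mathbb E\|x_{j,k}-\hat x_{j,k}\|^2\le\mathbb E\|x_{1,k}-x_{j,k}\|^2,\qquad j\in\mathcal N_1.\tag{6}$$
The information added at a tick is at most the expected relative entropy between the Gaussian laws centered at the decisions and at their conditional means. By the chain rule, (6) and $n\le3d$,
$$\mathsf I(U,V;Y)\le\frac{3d}{2\mu^2}\sum_{k=0}^{T-1}\mathbb E\|\mathbf x_k\|_L^2 .$$

If the right side exceeds $c_0Nd$, the left side of (5) is at least $\frac23c_0\mu^2N/T\ge\frac23c_0N^{-2}$. Otherwise Lemma 5-b and (6) give, for every $k<T$,
$$2^{-12}a^2N\le\mathbb E\|a\varphi-\hat u_{1,k}\|^2\le2\mathbb E\|u_{1,k}-a\varphi\|^2+2\mathbb E\|\mathbf x_k\|_L^2 .$$
Since $a^2N^3\ge1/64$, the left side of (5) is then at least $2^{-19}N^{-2}$. In both cases it is at least $c_1N^{-2}$ for an absolute $c_1>0$, and this remains true when the conditioning is removed.

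Because $\|\varphi\|\le N$, the bracket in (5) never exceeds $2m^2+130$. By Lemma 5-a, pairs with $\|\varphi\|^2>N$ contribute at most $(2m^2+130)N^{-8}$, which is below $c_1N^{-2}/2$ for large $N$. Some remaining pair thus attains $c_1N^{-2}/2$. Finally, $N^{-2}\ge\frac14(\mu^2/T)^{2/3}$. ∎

## IV. CONSTRAINED CONSENSUS

We first bound the disagreement of our algorithm and then show that its exponent cannot be improved. As in [1, Theorem 1], the set $X$ need not have an interior point.

### A. Rate of convergence

**Theorem 1:** Let Assumptions 1, 2-a and 3 hold. Then the consensus algorithm of Section II satisfies
$$\mathbb E\|\mathbf x_k\|_L^2\le K\Big(\frac{(1+\mu^2)\ln^2k}k\Big)^{2/3}\qquad\text{for all }k\ge2,$$
and $\|\mathbf x_k\|_L\to0$ with probability one.

*Proof:* Here $F=0$, and $\mathbf z_t$ minimizes the $1$-strongly convex function $\Phi_t$ over $\tilde X$. So (4) holds with $\eta_t=0$. Lemma 3 with $\gamma=1$ gives $\|\bar{\mathbf z}_s\|_L\le K/N+\zeta_s$. We conclude by Lemma 4 with $J=\|\cdot\|_L$. ∎

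For comparison, tuning a common step size to the horizon in the proof of [1, Theorem 2] gives order $T^{-1/2}$ for the averaged squared disagreement.

### B. Lower bound

For any points $x_1=(u_1,w_1,h_1)$ and $x_2=(u_2,w_2,h_2)$, we have the identity
$$(I-\lambda VU)(u_1-a\varphi)=(u_1-u_2)+\lambda V(w_2-w_1)+\lambda V(w_1-Uu_1)+(u_2-\lambda Vw_2-av).$$
Since $\|(I-\lambda VU)^{-1}\|\le N$, it implies
$$\|u_1-a\varphi\|\le N\big(2\|x_1-x_2\|+\|w_1-Uu_1\|+\|u_2-\lambda Vw_2-av\|\big).\tag{7}$$
We number the agents so that agent 2 is a neighbor of agent 1.

**Theorem 2:** Let Assumptions 1-a and 4 hold. For every algorithm there are sets satisfying Assumption 2-a, with $B=2$ and $\delta=1/8$, such that
$$\frac1T\sum_{k=0}^{T-1}\mathbb E\|\mathbf x_k\|_L^2\ge c\Big(\frac{\mu^2}T\Big)^{2/3},$$
where $c>0$ is an absolute constant.

*Proof:* Let $a=N^{-1/2}/8$ and
$$X_1=\{x:\|x\|\le1,\ \|w-Uu\|\le h\},$$
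$$X_j=\{x:\|x\|\le1,\ \|u-\lambda Vw-av\|\le-h\},\qquad j\ge2.$$
These sets contain the balls of radius $1/8$ about $(0,0,1/2)$ and $(0,0,-1/2)$, respectively. When $\|\varphi\|^2\le N$, they all contain $(a\varphi,aU\varphi,0)$.

For $\mathbf x\in\tilde X$, the last two norms in (7) add up to at most $h_1-h_2\le\|x_1-x_2\|$. Hence $\|u_1-a\varphi\|\le3N\|\mathbf x\|_L$. Since $a^2N^3=N^2/64$, the bracket in (5) is at most $577\|\mathbf x_k\|_L^2$. Lemma 6 completes the proof. ∎

Consequently, no guarantee of order $o(k^{-2/3})$ can hold at all ticks, in all dimensions and for all instances.

## V. DISTRIBUTED OPTIMIZATION

We now show that the same exponent governs optimization, and that strong convexity does not improve it. We then explain why the method of [1] cannot attain it.

### A. Preliminary results

**Lemma 7:** Let Assumptions 1-a, 2-a, 2-b and 2-c hold. Put $\gamma_0=Cm^{3/2}(1+2mB/\delta)$, $\gamma=2\gamma_0+1$ and
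$$J(\mathbf x)=F(\mathbf x)-f^*+\gamma\|\mathbf x\|_L .$$
Then $J\ge\|\cdot\|_L$ and $J\ge|F-f^*|$ on $\tilde X$. Under Assumption 2-d, also $J(\mathbf x)\ge\frac\sigma2\|\mathbf x-\mathbf z^*\|^2$ on $\tilde X$.

*Proof:* For $\mathbf x\in\tilde X$, [1, Lemma 7] gives $\|x_1-P_X[x_1]\|\le(2B/\delta)\sum_j\|x_1-x_j\|$. By connectivity, $\|x_1-x_j\|\le\sqrt m\|\mathbf x\|_L$. Each $f_i$ is $C$-Lipschitz on $X_i$, so
$$f^*\le\sum_if_i(P_X[x_1])\le F(\mathbf x)+\gamma_0\|\mathbf x\|_L .$$
This gives the first two claims. It also shows that $\mathbf z^*$ minimizes $J$ over $\tilde X$, with value $0$. The last claim then follows from strong convexity. ∎

**Lemma 8:** Let Assumptions 1, 2-a, 2-c and 3 hold. Then $\omega_t=\Phi_t(\mathbf z_t)-\min_{\tilde X}\Phi_t$ satisfies $\mathbb E\omega_t\le4m(2C+\nu)^2/(\beta N^2)$.

*Proof:* Fix $i$ and condition on the past at the start of its computation. Let $y^*$ minimize $\phi=f_i+\psi_{i,t}$ over $X_i$. Adding the strong convexity inequalities at the minimizers $y_0$ and $y^*$ gives $\beta\|y_0-y^*\|^2\le f_i(y_0)-f_i(y^*)$. Hence $\|y_0-y^*\|\le C/\beta$.

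By convexity and Lipschitz continuity,
$$f_i(y_l)-f_i(y^*)\le(C+\|\tilde d_l\|)\|y_l-y_{l-1}\|+\tilde d_l'(y_l-y^*)-\epsilon_l'(y_{l-1}-y^*).$$
The objective in (2) is strongly convex with modulus $\beta(l+2)/2$. We compare its values at $y_l$ and $y^*$, add the last inequality, and maximize over $\|y_l-y_{l-1}\|$. This gives
$$\phi(y_l)-\phi(y^*)\le\frac{\beta l}4\|y_{l-1}-y^*\|^2-\frac{\beta(l+2)}4\|y_l-y^*\|^2+\frac{(C+\|\tilde d_l\|)^2}{\beta l}-\epsilon_l'(y_{l-1}-y^*).$$
After multiplication by $l+1$ the distance terms telescope, and
$$\sum_{l=1}^M(l+1)\,\mathbb E[\phi(y_l)-\phi(y^*)]\le\Big(2M+\frac12\Big)\frac{(2C+\nu)^2}\beta .$$
We divide by $M(M+3)/2$, apply Jensen's inequality and sum over $i$. ∎

### B. Rate of convergence

**Theorem 3:** Let Assumptions 1, 2-a, 2-b, 2-c and 3 hold, and consider the optimization algorithm of Section II.

a) With $\beta=1$, for all $k\ge2$,
$$\mathbb E\big[(F(\mathbf x_k)-f^*)^2+\|\mathbf x_k\|_L^2\big]\le K\Big(\frac{(1+\mu^2)\ln^2k}k\Big)^{2/3},$$
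and the quantity in brackets tends to zero with probability one.

b) If Assumption 2-d also holds and $\beta=\sigma N/8$, then for all $k\ge2$,
$$\mathbb E\|\mathbf x_k-\mathbf z^*\|^2\le K\Big(\frac{(1+\mu^2)\ln^2k}k\Big)^{2/3},$$
and $x_{i,k}\to x^*$ for all $i$ with probability one.

*Proof:* The function $\Phi_t$ is $(\beta+\sigma)$-strongly convex on $\tilde X$, where we set $\sigma=0$ in part a). Its value at $(1-\vartheta)\mathbf z_t+\vartheta\mathbf z^*$ is at least $\Phi_t(\mathbf z_t)-\omega_t$. Hence, for every $\vartheta\in(0,1]$,
$$\Phi_t(\mathbf z_t)\le\Phi_t(\mathbf z^*)-(1-\vartheta)\frac{\beta+\sigma}2\|\mathbf z_t-\mathbf z^*\|^2+\frac{\omega_t}\vartheta.\tag{8}$$
Let $J$ be as in Lemma 7.

a) By (8), relation (4) holds with $\eta_t=\omega_t/\vartheta+2mB^2\vartheta$. Let $\bar\omega=N^{-1}\sum_t\omega_t$. If $\bar\omega\le1$, we take the infimum over $\vartheta$ in Lemma 3 on each sample path and obtain
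$$J(\bar{\mathbf z}_s)\le K/N+K\sqrt{\bar\omega}+\zeta_s .$$
If $\bar\omega>1$, the same bound holds because $J\le K$ on $\tilde X$. Lemma 8 now gives $\mathbb EJ(\bar{\mathbf z}_s)^2\le K4^{-s}$, and Lemmas 4 and 7 yield the claim.

b) We take $\vartheta=\sigma/(\beta+\sigma)$ in (8). Then (4) holds with $\eta_t=(1+N/8)\omega_t$, and $\mathbb E\eta_t\le KN^{-2}$ by Lemma 8. Also $\mathbb E\zeta_s\le KN^{-2}$. Lemmas 3 and 7 give
$$\mathbb E\|\bar{\mathbf z}_s-\mathbf z^*\|^2\le\frac18\,\mathbb E\|\bar{\mathbf z}_{s-1}-\mathbf z^*\|^2+K4^{-s}.$$
By induction, $\mathbb E\|\bar{\mathbf z}_s-\mathbf z^*\|^2\le K4^{-s}$. We conclude by applying Lemma 4 to the function $\|\cdot-\mathbf z^*\|$. ∎

A misread word or a drifting clock can spoil an epoch. The sums in (1) restart in every epoch, so the algorithm recovers without having to detect the failure.

### C. Lower bound

**Theorem 4:** Let Assumptions 1-a and 4 hold, and let $B=2$, $\delta=1/8$, $C=2$ and $\sigma=1$. There is an absolute constant $c>0$ such that the following hold for every algorithm.

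a) On some instance satisfying Assumptions 2-a, 2-b and 2-c,
$$\frac1T\sum_{k=0}^{T-1}\mathbb E\big[(F(\mathbf x_k)-f^*)^2+\|\mathbf x_k\|_L^2\big]\ge c\Big(\frac{\mu^2}T\Big)^{2/3}.$$

b) On some instance satisfying all of Assumption 2,
$$\frac1T\sum_{k=0}^{T-1}\mathbb E\|\mathbf x_k-\mathbf z^*\|^2\ge\frac cm\Big(\frac{\mu^2}T\Big)^{2/3}.$$

*Proof:* We keep $X_1$ from Theorem 2 and take
$$X_j=\{x:\|x\|\le1,\ \|u-\lambda Vw-av\|\le h\},\qquad j\ge2.$$
Let $e=(0,0,1)$. For $a\le1/8$, all the sets contain the ball of radius $1/8$ about $e/2$. We consider pairs with $\|\varphi\|^2\le N$. For both values of $a$ below, the point $x^*=(a\varphi,aU\varphi,0)$ then lies in $X$.

a) Let $a=N^{-1/2}/8$ and $f_i(x)=h$. All the $f_i$ are nonnegative on their sets, and $f^*=0$. By (7), $\|u_1-a\varphi\|\le N(2\|\mathbf x\|_L+F(\mathbf x))$ on $\tilde X$. The bracket in (5) is therefore at most $321(F(\mathbf x_k)^2+\|\mathbf x_k\|_L^2)$, and Lemma 6 applies.

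b) Let $a=N^{-3/2}/8$ and $f_i(x)=\frac12\|x+e\|^2$. We check that $x^*$ is optimal. For $x\in X$, relation (7) with $x_1=x_2=x$ gives $\|u-a\varphi\|\le2Nh$, and then $\|w-aU\varphi\|\le3Nh$. Since $\|x^*\|\le1/(4N)$,
$$(x^*+e)'(x-x^*)\ge h-4Nh\|x^*\|\ge0 .$$
So $x^*$ is the minimizer. Now $a^2N^3=1/64$ and $\|\mathbf x\|_L^2\le m\|\mathbf x-\mathbf z^*\|^2$. The bracket in (5) is thus at most $(m+64)\|\mathbf x_k-\mathbf z^*\|^2$, and Lemma 6 applies. ∎

In part b) all agents have the same known quadratic cost, gradients are exact, and a common interior ball is known. The only obstacles are that the sets are private and the links are noisy. For $\mu\ge1$, the bounds of Theorems 3 and 4 agree in their dependence on both time and noise, up to the factor $\ln^{4/3}T$.

### D. Translation-equivariant algorithms

We call an algorithm *translation-equivariant* if the following holds for each agent. When its set, function, initial point, center $c_i$ and received values are all translated by one vector, its decisions are translated by that vector. The algorithm of [1] has this property for any step sizes. So do variants with momentum, averaging, or multipliers accumulated from received differences.

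**Theorem 5:** Let Assumptions 1-a and 4-a hold with $n=2$, and let $k\ge2\mu^2$. For every translation-equivariant algorithm there is an instance satisfying Assumption 2, with the constants of Theorem 4, such that
$$\mathbb E\|x_{1,k}-x^*\|^2\ge\frac{3\mu}{512\sqrt{mk}} .$$

*Proof:* Write $x=(u,h)$ and $e=(0,1)$. Let $b_0=\mu/(4\sqrt{mk})\le1/8$ and $\theta=\sqrt{b_0}$. Agent 1 has the set $\{\|x\|\le1,\ h\ge\theta u\}$, and every other agent has the set $\{\|x\|\le1,\ h\ge-\theta u\}$. All agents have the function $\frac12\|x+e\|^2$, with initial point and center $e/2$. In instance $b\in\{0,b_0\}$, the data of the agents $j\ge2$ are translated by $be$. In both instances $X$ contains the ball of radius $1/8$ about $e/2$.

The two boundary lines meet at $(b/(2\theta),b/2)$. At this point the average gradient has first coordinate in $[0,\theta/2]$ and second coordinate at least $1/2$. It is thus a nonnegative combination of the inward normals $(\pm\theta,1)$, so this point is optimal. The two optimal points are at least $\theta/2$ apart.

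Record all received values, after subtracting $be$ from those received by the agents $j\ge2$. By equivariance, the decisions of agent 1, and the decisions of the other agents minus $be$, are the same functions of this record in both instances. Given the past, the graph sequence and the coins, the laws of the new recorded values differ only by shifts $\pm b_0e$ on the links incident to agent 1. There are fewer than $2m$ such links, so the relative entropy up to tick $k$ is at most $2mkb_0^2/\mu^2=1/8$.

By Pinsker's inequality, the two laws of $x_{1,k}$ are within $1/4$ in total variation. In one of the instances, therefore, $\|x_{1,k}-x^*\|\ge\theta/4$ with probability at least $3/8$. The mean-square error is then at least $3b_0/128$. ∎

Our algorithm escapes this bound because the sets $\Lambda_\alpha$ are fixed in a coordinate system shared by all agents.

## VI. CONCLUSION

When agents with private constraints exchange only noisy decisions over a random network, the optimal dimension-free mean-square exponent is $2/3$. This holds for consensus, convex optimization and strongly convex optimization. The exponent is attained with local clocks by signalling through small displacements of the decisions. In the strongly convex case, no translation-equivariant method attains it.

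Several limits of these results remain. A factor $\ln^{4/3}k$ separates the bounds. We have not optimized the dependence on the network or the computational cost of the codes. Without strong convexity, we prove that the error vanishes, but not that the decisions converge to a single point. Theorems 2 and 4 need a dimension that is a large power of $T$, so they say nothing about fixed dimension. They also concern the whole trajectory of decisions, and do not exclude a smaller error at one prearranged time.

## APPENDIX

We prove Lemma 5. Put $\theta=1/(SN^4)$ and $r=\theta^{-5}$, so that $d\ge\theta^{-9}$. All numerical inequalities below hold once $N_0$ is a large enough absolute constant.

For a law $\pi$ on $\mathcal U$, let $D(\pi)$ be its relative entropy with respect to Haar measure. We use the standard inequality
$$\mathbb E_\pi G\le D(\pi)+\ln\mathbb E_{\rm Haar}\,e^G.\tag{9}$$
The logarithmic Sobolev inequality on the unitary group [21, Theorem 15] and the Herbst argument give an absolute constant $\kappa\ge1$ such that
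$$\mathbb E_{\rm Haar}\,e^{G-\mathbb EG}\le e^{\kappa\ell^2/(8d)}\tag{10}$$
whenever $G$ is $\ell$-Lipschitz in the Frobenius norm. In particular, $\operatorname{Var}G\le\kappa\ell^2/d$.

In any conversation with independent inputs, the inputs remain independent given the messages so far. Moreover, a message does not change the conditional law of the listener's input. Both facts follow from the product form of the likelihood. The vectors and subspaces selected below by strict inequalities can be taken from countable dense families, so the selections are measurable.

**Lemma 9:** Let $D(\pi)<\infty$.

a) $\|\mathbb E_\pi U\|_F^2\le\kappa D(\pi)/d$.

b) There is a subspace $\mathcal B(\pi)$ of dimension at most $2\kappa D(\pi)/(\theta^2d)$ such that $\mathbb E_\pi\|P_HUw\|^2\le\theta^2\|w\|^2$ for every $w\perp\mathcal B(\pi)$ and every subspace $H$ with $\dim H\le r$.

*Proof:* The Haar mean of $U$ is zero. Part a) follows from (9) and (10) with $G(U)=(4d/\kappa)\langle\mathbb E_\pi U,U\rangle$.

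For b), let $A_1,\dots,A_q$ be orthonormal matrices and let $g$ be a standard Gaussian vector in $\mathbb R^q$. We apply (10) to $\sqrt{2d/\kappa}\sum_lg_l\langle A_l,U\rangle$ and average over $g$. This gives
$$\mathbb E_{\rm Haar}\exp\Big(\frac d\kappa\sum_l\langle A_l,U\rangle^2\Big)\le\mathbb Ee^{\|g\|^2/4}=2^{q/2}.$$
By (9),
$$\sum_l\mathbb E_\pi\langle A_l,U\rangle^2\le\kappa(D(\pi)+q)/d.\tag{11}$$

Take a maximal orthonormal family $w_1,\dots,w_b$ such that $\mathbb E_\pi\|P_{H_l}Uw_l\|^2>\theta^2$ for some subspaces $H_l$ of dimension at most $r$. The matrices $yw_l'$, with $y$ running through an orthonormal basis of $H_l$, are orthonormal. By (11),
$$b\theta^2\le\kappa(D(\pi)+br)/d\le\kappa D(\pi)/d+b\theta^2/2 .$$
By maximality, the span of the $w_l$ has the required properties. ∎

We call $\pi$ *clean* if $\operatorname{Var}_\pi(y'Uw)\le\theta^8$ for all unit vectors $y$ and $w$. Haar measure is clean. The next lemma shows that, for clean laws, the mean of an alternating product is close to the product of the means.

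**Lemma 10:** Let $U$ and $V$ be independent, with clean laws whose relative entropies sum to at most $Nd$. Let $\hat U$ and $\hat V$ be their means. Then
$$\|\mathbb E(VU)^jv-(\hat V\hat U)^jv\|\le128N^2\theta\qquad\text{for }j\le2N.$$

*Proof:* Let $W_i=U$ for odd $i$ and $W_i=V$ for even $i$, with means $\hat W_i$. Then
$$(VU)^jv-(\hat V\hat U)^jv=\sum_{i=1}^{2j}W_{2j}\cdots W_{i+1}(W_i-\hat W_i)\hat W_{i-1}\cdots\hat W_1v.\tag{12}$$
Fix $i$ and let $y=\frac12(W_i-\hat W_i)\hat W_{i-1}\cdots\hat W_1v$. This vector depends only on $W_i$ and has norm at most $1$. By cleanness, $\mathbb E\|P_Hy\|\le\theta^4\sqrt r\le\theta$ for every fixed $H$ with $\dim H\le r$.

Let $[\,\cdot\,]$ denote rounding to a $\theta$-net of the unit ball with at most $(3/\theta)^d$ points. Define
$$y_0=[y],\qquad y_l=[W_{i+l}\,y_{l-1}],\quad1\le l\le2j-i .$$
These vectors are messages sent alternately by the holders of the two matrices. Let $\alpha_l$ be the supremum of $\mathbb E\|P_Hy_l\|$ over all subspaces $H$ of dimension at most $r$ that are functions of $y_0,\dots,y_{l-1}$. We have $\alpha_0\le2\theta$.

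For $l\ge1$, let $\pi_l$ be the law of $W_{i+l}$ given $y_0,\dots,y_{l-1}$. The last of these messages came from the other party. Hence $\pi_l$ and $\mathcal B=\mathcal B(\pi_l)$ depend only on $y_0,\dots,y_{l-2}$. Each message has entropy at most $d\ln(3/\theta)$, so $\mathbb ED(\pi_l)\le Nd+4Nd\ln(3/\theta)$. By Lemma 9-b and Markov's inequality,
$$\mathbb P(\dim\mathcal B>r)\le2\kappa N\big(1+4\ln(3/\theta)\big)\theta^3\le\theta .$$
Therefore $\mathbb E\|P_{\mathcal B}y_{l-1}\|\le\alpha_{l-1}+\theta$. For any $H$ allowed in the definition of $\alpha_l$,
$$\mathbb E\|P_Hy_l\|\le\theta+\mathbb E\|P_{\mathcal B}y_{l-1}\|+\mathbb E\|P_HW_{i+l}(I-P_{\mathcal B})y_{l-1}\|\le\alpha_{l-1}+3\theta .$$
Here the last expectation is at most $\theta$ by Lemma 9-b, applied given $y_0,\dots,y_{l-1}$. Thus $\alpha_l\le(3l+2)\theta$.

Taking for $H$ the span of $\mathbb Ey_l$ shows that $\|\mathbb Ey_l\|\le\alpha_l$. Also, $y_l$ is within $(l+1)\theta$ of $W_{i+l}\cdots W_{i+1}y$. With $l=2j-i$, the mean of the $i$th term in (12) has norm at most $2(4l+3)\theta\le32N\theta$. There are at most $4N$ terms. ∎

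*Proof of Lemma 5:* We take $c_0=1/(40\kappa)$.

*Step 1: the vectors $v_j=(VU)^jv$ are nearly orthonormal.* The matrix $O=VU$ is Haar distributed. For $j\ge1$, the function $v'O^jv$ is $j$-Lipschitz. It has mean zero, because multiplying $O$ by a complex phase preserves its law. Hence $\mathbb E|v_i'v_j|\le|i-j|\sqrt{\kappa/d}$ for $i\ne j$. Put $\Psi=\sum_{j=N}^{2N-1}v_j$ and
$$\Xi=\Big|\|\varphi\|^2-\frac1{1-\lambda^2}\Big|+\Big|\|\Psi\|^2-N\Big|+\Big|\Psi'\varphi-\sum_{j=N}^{2N-1}\lambda^j\Big| .$$
Expanding the inner products gives
$$\mathbb E\,\Xi\le6N^3\sqrt{\kappa/d}\le N^{-8}.\tag{13}$$
Since $1/(1-\lambda^2)\le N-1$, part a) follows from Markov's inequality.

*Step 2: cleaning the conversation.* We add messages in the manner of [19]. After $Y_s$, as long as the conditional law of the speaker's matrix $W$ is not clean, we select unit vectors $y,w$ with $\operatorname{Var}(y'Ww)>\theta^8$. The speaker then announces $y'Ww$, rounded to the nearest multiple of $\theta^4$. The original messages are generated as before. Let $Z_s$ consist of $Y_s$ and the announcements that follow it. Then $Z$ is a conversation.

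First cap the total number of announcements, and let $q$ be their expected number. Each carries at most $\ell=\ln(3\theta^{-4})$ nats. The announcements preceding $Y_s$ are functions of $(U,V,Y_{<s})$, so conditioning on them does not increase the information carried by $Y_s$. Therefore
$$\mathsf I(U,V;Z)\le\mathsf I(U,V;Y)+q\ell .$$
By conditional independence, the left side is the expected sum of the relative entropies of the two final conditional laws.

The conditional means $\hat U,\hat V$ are martingales starting at zero. An announcement reduces the variance of $y'Ww$ to at most $\theta^8/4$. It thus increases $\|\hat U\|_F^2+\|\hat V\|_F^2$ by at least $\frac34\theta^8$ in conditional expectation. By Lemma 9-a,
$$\tfrac34\theta^8q\le\kappa\big(\mathsf I(U,V;Y)+q\ell\big)/d .$$
Since $\kappa\ell/d\le\theta^8/4$, we get $q\ell\le\mathsf I(U,V;Y)/2$, whatever the cap.

We may therefore remove the cap. The cleaning ends with probability one, and both conditional laws are clean after every $Z_s$. Let $\Delta_s$ be the change that $Z_s$ causes in the speaker's conditional mean, and let $Q=\sum_s\|\Delta_s\|_F^2$. By Lemma 9-a and the orthogonality of martingale increments,
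$$\mathsf I(U,V;Z)\le\frac{Nd}{20\kappa},\qquad\mathbb EQ\le\frac N{20}.\tag{14}$$

*Step 3: the conditional means have a nearly triangular structure.* Let $H_0$ be the span of $v$. Obtain $H_s$ from $H_{s-1}$ by adding those left and right singular vectors of the speaker's new conditional mean whose singular values exceed $\theta$. A matrix $A$ has at most $\|A\|_F^2/\theta^2$ such singular values. Hence (14) gives $\mathbb E\dim H_s\le SN/\theta^2$. Write $P_s=P_{H_s}$ and
$$\tilde\Delta_s=P_s\Delta_sP_s-P_{s-1}\Delta_sP_{s-1}.$$

If $A$ is the speaker's old or new mean, then $\|A-P_sAP_s\|\le2\theta$. So $\|\Delta_s-P_s\Delta_sP_s\|\le4\theta$. Given $Z_{<s}$, cleanness shows that each entry of $P_{s-1}\Delta_sP_{s-1}$, in an orthonormal basis of $H_{s-1}$, has second moment at most $\theta^8$. Thus
$$\mathbb E\|P_{s-1}\Delta_sP_{s-1}\|\le\theta^4\,\mathbb E\dim H_{s-1}\le\theta .$$
Let $\tilde U$ and $\tilde V$ be the sums of the $\tilde\Delta_s$ over odd and even $s$, respectively. From now on $\hat U,\hat V$ denote the final means. With $\varepsilon=\|\hat U-\tilde U\|+\|\hat V-\tilde V\|$, we obtain
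$$\mathbb E\,\varepsilon\le5S\theta=5N^{-4}.\tag{15}$$

We call $H_0$ layer $0$, and the orthogonal complement of $H_{s-1}$ in $H_s$ layer $s$. Let $y$ lie in layer $t$. Then $\tilde\Delta_sy=0$ if $t>s$, while $\tilde\Delta_sy=(P_s-P_{s-1})\Delta_sy$ lies in layer $s$ if $t<s$.

Put $y_0=v$, $y_1=\tilde Uy_0$, $y_2=\tilde Vy_1$, and so on, and let $y_j(s)$ be the component of $y_j$ in layer $s$. By induction, $y_j(s)=0$ unless $s$ and $j$ have the same parity, so the case $t=s$ never occurs. Consequently,
$$\|y_{j+1}(s)\|^2\le\|\Delta_s\|_F^2\sum_{t<s}\|y_j(t)\|^2 .$$
Iterating this, as in the inequality of [20] for nilpotent matrices, gives
$$\|y_j\|^2\le\sum_{s_1<\dots<s_j}\ \prod_{l=1}^j\|\Delta_{s_l}\|_F^2\le\frac{Q^j}{j!}.\tag{16}$$

*Step 4: the conditional variance of $\varphi$ is large.* Consider the event, determined by $Z$, on which all of the following hold:

- the relative entropies of the two final conditional laws sum to at most $Nd$;
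- $Q\le N/2$;
- $\varepsilon\le1/(16N^2)$;
- $\mathbb E[\Xi\mid Z]\le1$.

By (13)–(15) and Markov's inequality, this event fails with probability at most $\frac1{20}+\frac1{10}+80N^{-2}+N^{-8}<\frac12$. We work on it from now on.

By (16), $\|y_{2N}\|\le(\exp(1)/4)^N\le1/(4N)$. Since $\hat U$ and $\hat V$ are contractions, for all $j\ge N$,
$$\|(\hat V\hat U)^jv\|\le\|(\hat V\hat U)^Nv\|\le\|y_{2N}\|+(1+\varepsilon)^{2N}-1\le\frac1{2N}.$$
Lemma 10, applied to the conditional laws, now gives
$$\|\mathbb E[\Psi\mid Z]\|\le\tfrac12+128N^3\theta\le1 .$$

Let $\hat\varphi=\mathbb E[\varphi\mid Z]$. The bound on $\mathbb E[\Xi\mid Z]$ gives $\|\hat\varphi\|\le\sqrt N$ and $\mathbb E[\|\Psi\|^2\mid Z]\le2N$. Since $\lambda^{2N}\ge1/16$, it also gives
$$\mathbb E[\Psi'(\varphi-\hat\varphi)\mid Z]\ge\frac N{16}-1-\sqrt N\ge\frac N{32}.$$
By the Cauchy–Schwarz inequality, $\mathbb E[\|\varphi-\hat\varphi\|^2\mid Z]\ge2^{-11}N$ on our event. As $Y$ is a function of $Z$,
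$$\mathbb E\|\varphi-g(Y)\|^2\ge\mathbb E\|\varphi-\hat\varphi\|^2\ge2^{-12}N .$$
∎
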